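\documentclass[a4paper,10pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\mR}{{\mathcal R}}
\newcommand{\mC}{{\mathcal C}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bE}{{\mathbb E}}

\begin{document}

\title{Bounded, non-starving allocations that are robust to session traffic are insensitive}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a network whose service rates are a function of the number of documents on each route. Rates are bounded, and every document in transfer has a positive rate. Sessions arrive as a Poisson process, and each alternates between think times and transfers on one route. We fix one positive load vector, however small, and ask that the network is stable, with a tight stationary number of documents, over all such traffic. We prove that this forces the policy to be exactly insensitive. Every other such policy, for instance proportional fairness on a simple two-link network, can be made arbitrarily congested at arbitrarily light load. The reason is that a violation of balance can be used to synchronize any number of sessions.
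\end{abstract}

\section{Introduction}
The operator of a data network can measure the load on each route. The finer structure of the traffic is much harder to know: a user opens a session, transfers a document, thinks, transfers another, and so on. For which ways of sharing bandwidth does the load alone guarantee some level of performance?

One answer is classical. Under an \textit{insensitive} policy, the stationary distribution of the number of documents depends on the traffic only through the load. Walton \cite{Wa11} took this property as an axiom. He showed that if an insensitive policy has the largest stability region, then proportional fairness is its only possible limit under congestion. But insensitivity is an exact identity between service rates, and the usual fair policies satisfy it only on special networks. Why should an operator insist on an identity, when a bound would do?

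So let us ask for much less. Call a policy \textit{robust} at a load $\rho$ if the network is stable for all session traffic with that load, and if the probability of finding $K$ or more documents in transfer tends to zero as $K\to\infty$, uniformly over this traffic. Any uniform bound on the mean number of documents would give this, however poor the bound. We ask for it at one load only, and the policy may be designed for that load. One might expect every reasonable policy to be robust when the load is small.

In this paper we prove that only insensitive policies are robust. This holds among all policies that are functions of the numbers of documents, have bounded rates, and give each document a positive rate. Suppose such a policy violates the balance identity by any amount, in any one state. Then, at every positive load, either some session traffic makes it unstable, or there is a $c>0$ such that for each $K$ some session traffic keeps at least $K$ documents in transfer for a fraction $c$ of the time. The sessions never need to change route.

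Three consequences follow within this class of policies. The two axioms of insensitivity and maximum stability in \cite{Wa11} can be replaced by the single requirement of robustness inside the schedulable region. Balanced fairness is the only robust policy that always saturates a constraint. And proportional fairness itself is not robust on any network where it fails to be exactly insensitive.

The mechanism is synchronization. Balance says that two documents change each other's rates by the same factor. When the factors differ, sessions that send small documents in a suitable pattern are drawn together in time. They then request their large documents simultaneously. This is a worst case result. The traffic we build is tailored to the policy, and the document sizes and think times within a session are not identically distributed. We make no claim about typical traffic.

\subsection{Literature review}
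Our starting point is \cite{Wa11}. The link between insensitivity and partial balance goes back to Schassberger \cite{Sc77} and Whittle \cite{Wh85}. Bonald and Prouti\`ere \cite{BP02,BP03} proved that a bandwidth allocation is insensitive if and only if it is balanced, and they introduced balanced fairness; see also \cite{Za07}. The necessity of balance in these works is the closest earlier result to ours. It assumes that the stationary distribution is exactly the same for different traffic, and it is proved by comparing equilibrium equations. We assume only that these distributions form a tight family. The Poisson session model is taken from \cite{BF01,BP03}.

Several results show that policies which are not insensitive can be nearly so. Monotone networks have insensitive bounds when documents arrive as Poisson processes \cite{BP04}. Max-min, proportional and balanced fairness are compared in \cite{BMPV06}. Massouli\'e \cite{Ma07} proved that proportional fairness is stable under Markovian routing, and related it to two insensitive policies. Its insensitivity in heavy traffic is studied in \cite{VZZ26,WMSY}. Our theorem is consistent with these results. It shows that approximate insensitivity cannot hold uniformly over session traffic.

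Rybko, Shlosman and Vladimirov \cite{RSV09} found synchronized behaviour in a particular mean-field priority network at high load. Bramson \cite[Section 7]{Br11} constructed stable join-the-shortest-queue networks with very large workloads. Our construction borrows two familiar ideas: the attraction of weakly coupled oscillators \cite{Ku84}, and the bunching of buses on a route. The averaging arguments that we use are of a standard kind \cite{Kur92}.

\subsection{Paper Organization}
Section \ref{sec2} defines allocation policies and balance. Section \ref{sec3} defines session traffic and robustness. In Section \ref{sec4}, we recall what is known about insensitive policies, and we give three operations that preserve robustness. Section \ref{sec5} contains the synchronization argument, for sessions that may move between two routes. In Section \ref{sec6}, we remove the need to change route and prove our main result, Theorem \ref{main}. Section \ref{sec7} shows that the theorem is false without think times.

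\section{Allocation Policies}\label{sec2}
Let $\mR$ be a finite set of routes. A state $n\in\bZ_+^\mR$ lists the number of documents in transfer on each route. We write $|n|=\sum_r n_r$, and $e_r$ for the $r$th unit vector.

\begin{definition}[Allocation policy]\label{policy}
An allocation policy is a function $\Lambda:\bZ_+^\mR\to\bR_+^\mR$ which is \emph{bounded}, in that $\Lambda_r(n)\le C$ for some constant $C\ge1$, and \emph{non-starving}, in that $\Lambda_r(n)>0$ if and only if $n_r>0$.
\end{definition}
All policies in this paper have these two properties. In particular, we do not treat strict priorities. Each route $r$ document is served at rate
\[
\lambda_r(n)=\Lambda_r(n)/n_r,\qquad n_r>0,
\]
and we often specify a policy by these rates.

\begin{definition}[Insensitive policy]
A policy is \emph{insensitive} if $\Lambda_r(n)=\Phi(n-e_r)/\Phi(n)$ whenever $n_r>0$, for some $\Phi:\bZ_+^\mR\to(0,\infty)$ with $\Phi(0)=1$.
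\end{definition}

A \textit{square} is a state $n$ together with two distinct routes $r,s$. Its two \textit{factors} are
\begin{equation}\label{factors}
a=\frac{\lambda_r(n+e_r+e_s)}{\lambda_r(n+e_r)},\qquad b=\frac{\lambda_s(n+e_r+e_s)}{\lambda_s(n+e_s)}.
\end{equation}
The square is \textit{balanced} if $a=b$. The factors are unchanged if $\lambda$ is replaced by $\Lambda$. So all squares are balanced exactly when the product of the $\Lambda_r$ along an increasing lattice path depends only on the ends of the path. That is, a policy is insensitive if and only if all its squares are balanced.

For the corollaries and examples, we also need a \textit{schedulable region}. This is a compact convex set $\mC\subset\bR_+^\mR$, with non-empty interior $\mC^\circ$, which is closed under decreasing coordinates. The \textit{proportionally fair} allocation $\Lambda^{PF}(n)$ of Kelly \cite{Ke97} maximizes $\sum_r n_r\log\Lambda_r$ over $\mC$, and gives nothing to empty routes. A policy with values in $\mC$ is \textit{saturating} if $c\Lambda(n)\notin\mC$ for all $c>1$ and $n\ne0$. Saturation determines $\Phi$ recursively, so there is exactly one insensitive, saturating policy. It is called \textit{balanced fairness} \cite{BP03}. Finally, following \cite{Wa11}, a policy \textit{has a limit} $\tilde\Lambda$ if $\Lambda(cn+d_c)\to\tilde\Lambda(n)$ as $c\to\infty$, for every $n\in\bR_+^\mR$ and every bounded family $d_c$ with $cn+d_c\in\bZ_+^\mR$.

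\section{A Stochastic Model}\label{sec3}
A \textit{session traffic} has a finite set of phases. Each phase has a label in $\mR\cup\{0\}$. A session in a phase labelled $r\in\mR$ is transferring a document on route $r$, and a session in a phase labelled $0$ is thinking. Sessions arrive as a Poisson process. Each follows an independent copy of a continuous-time Markov chain on the phases. This chain is eventually killed, and the session then leaves.

Each session runs its chain on its \textit{own clock}. The clock has speed $1$ while the session thinks, and speed $\lambda_r(N)$ while it transfers on route $r$. Here $N\in\bZ_+^\mR$ counts the sessions that are transferring on each route. Thus clock time in transfer is work received, and every clock has speed at most $C$.

Let $\varrho_k$ be the arrival rate multiplied by the mean clock time that a session spends in phase $k$. We discard phases with $\varrho_k=0$. For $r\in\mR\cup\{0\}$, let $\rho_r$ be the sum of $\varrho_k$ over the phases labelled $r$. The \textit{load} is $\rho=(\rho_r:r\in\mR)$. It does not depend on the policy.

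The numbers of sessions in each phase form an irreducible, non-explosive Markov chain. We call the model \textit{stable} if this chain is positive recurrent. Starting from the empty state, the time spent thinking up to time $t$ is at most the total think time of the sessions that have arrived. So, by the ergodic theorem, a stable model in equilibrium satisfies
\begin{equation}\label{little}
\bE[\text{number of thinking sessions}]\le\rho_0.
\end{equation}

Our theorem concerns \textit{single-route} traffic, where each session uses only one route. The proof needs a little more. We suppose that $\mR$ is partitioned into \textit{groups}, and we call a traffic \textit{admissible} if each session uses routes from only one group. Unless we say otherwise, each route is its own group.

\begin{definition}[Robust]\label{robust}
A policy is \emph{robust at} $\rho$ if there is a function $\psi$, with $\psi(K)\to0$ as $K\to\infty$, such that every admissible traffic with load $\rho$ gives a stable model whose stationary distribution satisfies
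\[
\bP(|N|\ge K)\le\psi(K)\qquad\text{for all }K.
\]
It is \emph{robust in light traffic} if, for some $\bar\rho>0$, this holds with one function $\psi$ for all admissible traffic with load in $[0,\bar\rho]^\mR$.
\end{definition}
Thinking sessions are not counted in $N$.

\section{Insensitivity and Robustness}\label{sec4}
We use the following known results.

\begin{proposition}\label{known}
Let $\Lambda$ be insensitive, and put $B(\rho)=\sum_n\Phi(n)\prod_r\rho_r^{n_r}$.\\
a) A session traffic with load $\rho$ gives a stable model if and only if $B(\rho)<\infty$. In that case, $\bP(N=n)=\Phi(n)\prod_r\rho_r^{n_r}/B(\rho)$ in equilibrium.\\
b) Suppose that $\Lambda$ takes values in $\mC$, has a limit $\tilde\Lambda$, and has $B(\rho)<\infty$ for all $\rho\in\mC^\circ$. Then $\tilde\Lambda(n)=\Lambda^{PF}(n)$ for all $n\in(0,\infty)^\mR$.
\end{proposition}
In part a), the model is a Whittle network \cite{Wh85,BP02,BP03}. If $x_k$ sessions are in phase $k$, its invariant measure is $\Phi(n)\prod_r n_r!\prod_k\varrho_k^{x_k}/x_k!$. Part b) is Theorem 1 of \cite{Wa11}.

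We now build new robust policies from old ones. We twice use a simple observation. Let $G+\eta G'$, $\eta>0$, be generators on a countable set in which each state has finitely many neighbours. Suppose they have stationary distributions $\pi_\eta$ which form a tight family. Along a sequence $\eta\to0$, these converge in total variation to some $\pi$. For finitely supported $f$ we have $\pi_\eta(Gf)+\eta\pi_\eta(G'f)=0$. Hence
\begin{equation}\label{limit}
\pi G=0,\qquad\text{and}\qquad \pi(G'f)=0\ \text{ if $f$ has finite support and }Gf=0.
\end{equation}

\begin{lemma}[A permanent document]\label{shift}
a) A policy that is robust at some $\rho\in(0,\infty)^\mR$ is robust in light traffic.\\
b) If $\lambda$ is robust in light traffic and $s\in\mR$, then so is $\lambda'_r(n)=\lambda_r(n+e_s)$.
\end{lemma}
\begin{proof}
Take an admissible traffic with load $\rho'$. In a), suppose that $\rho'_r\le\frac12\min_s\rho_s$ for all $r$, and put $\nu_r=\rho_r-\rho'_r$. In b), suppose that $\rho'_r\le\bar\rho/2$ for all $r$, and put $\nu_s=\bar\rho/2$ and $\nu_r=0$ for $r\ne s$. Add \textit{guests}: single documents that arrive on route $r$ at rate $\eta\nu_r$, with exponential sizes of mean $1/\eta$. The combined model is stable and has tail bound $\psi$.

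Let $\Gamma\le|N|$ be the number of guests. Equating the rates of upward and downward crossings gives
\begin{equation}\label{cut}
|\nu|\,\bP(\Gamma=k)=\bE[\text{total service rate of the guests};\ \Gamma=k+1].
\end{equation}
Choose $K_0$ with $\psi(K_0)\le1/2$. Then $\bP(\Gamma=k)\ge1/(2K_0)$ for some $k<K_0$. Next, suppose that $\bP(\Gamma=k+1)\ge c$, and choose $K$ with $\psi(K)\le c/2$. By \eqref{cut}, $\bP(\Gamma=k)\ge c\lambda_{\min}/(2|\nu|)$, where $\lambda_{\min}>0$ is the least document rate in states with $|n|\le K$. After fewer than $K_0$ such steps, we have a positive lower bound on $\bP(\Gamma=0)$. By \eqref{cut} again, $\bP(\Gamma=1)\ge|\nu|\bP(\Gamma=0)/C$. Since $|\nu|$ is bounded above and below, both probabilities exceed a constant $c_0>0$ that depends on neither $\eta$ nor the traffic.

Keep the traffic fixed and let $\eta\to0$. The stationary distributions are tight, by the tail bound and \eqref{little}. Apply \eqref{limit}, where $G'$ describes the arrivals and departures of guests. Conditioned on $\Gamma=0$, the limit is stationary for our traffic under $\lambda$. In case b), conditioned on $\Gamma=1$, it is stationary for our traffic under $\lambda'$. So these models are stable, with tail bound $\psi/c_0$.
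\end{proof}

A session that switches rapidly between thinking and transferring on route $s$ behaves like a document on a new route $s'$. Fix $\theta>0$. Given $n\in\bZ_+^\mR$ and $n_{s'}\in\bZ_+$, let $I$ have distribution
\begin{equation}\label{onlaw}
\bP(I=i)\ \propto\ \binom{n_{s'}}{i}\prod_{j=1}^i\frac1{\theta\lambda_s(n+je_s)},\qquad 0\le i\le n_{s'}.
\end{equation}
Define a policy on $\mR\cup\{s'\}$ by
\begin{equation}\label{virtual}
\lambda'_r(n,n_{s'})=\bE\,\lambda_r(n+Ie_s),\quad r\in\mR,\qquad
\lambda'_{s'}(n,n_{s'})=\frac{\bE[I\lambda_s(n+Ie_s)]}{n_{s'}}.
\end{equation}
It is non-starving and has the same bound $C$. We put $s'$ in the group of $s$.

\begin{lemma}[A virtual route]\label{virt}
If $\lambda$ is robust in light traffic, then so is the policy \eqref{virtual}.
\end{lemma}
\begin{proof}
Take an admissible traffic on $\mR\cup\{s'\}$ whose loads are at most $\bar\rho/2$. Replace each phase labelled $s'$ by an \textit{on} phase labelled $s$ and an \textit{off} phase labelled $0$. The on phase inherits all transitions into and out of the old phase. It also moves to the off phase at rate $1/\eta$, and the off phase returns at rate $1/(\theta\eta)$. This gives an admissible traffic on $\mR$ with loads at most $\bar\rho$.

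The argument for \eqref{little} shows that the mean number of sessions in off phases is at most $\theta\bar\rho$. So, if $N'$ counts documents according to their original labels,
\begin{equation}\label{newtail}
\bP(|N'|\ge2K)\le\psi(K)+\theta\bar\rho/K.
\end{equation}
The stationary distributions are again tight as $\eta\to0$. Multiply the generator by $\eta$ and apply \eqref{limit}, where $G$ describes the switching between on and off.

Given the numbers $x$ of sessions in each original phase, $G$ generates a finite, irreducible, reversible chain. In its equilibrium, the number of sessions that are on has law \eqref{onlaw}, and all sets of that size are equally likely. Since $\pi G=0$, this is the conditional law under $\pi$. Now take $f$ in \eqref{limit} to be the indicator of one value of $x$. This shows that the law of $x$ solves the equilibrium equations for the policy \eqref{virtual}. Hence that model is stable and satisfies \eqref{newtail}.
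\end{proof}

\begin{lemma}[A permanent on-off session]\label{idler}
If $\lambda$ is robust in light traffic, $s\in\mR$ and $\delta>0$, then so is
\begin{equation}\label{onoff}
\lambda'_r(n)=\frac{\lambda_s(n+e_s)\lambda_r(n)+\delta\lambda_r(n+e_s)}{\lambda_s(n+e_s)+\delta}.
\end{equation}
\end{lemma}
\begin{proof}
Add a virtual route $s'$ with $\theta=1/\delta$, put one permanent document on it, and then delete $s'$. Deleting a route preserves robustness in light traffic, because zero loads are allowed.
\end{proof}

\section{Synchronization}\label{sec5}
This section proves the following special case of our result.

\begin{proposition}\label{two}
Suppose there are two routes, which form one group. If a policy is robust in light traffic, then its square at $n=0$ is balanced.
\end{proposition}

Suppose instead that $a\ne b$, where we take $r=1$ and $s=2$ in \eqref{factors}. Write $\ell_m=\lambda_1(me_1)$. We may assume that
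\begin{equation}\label{neutral}
\ell_m\ne\ell_1\qquad\text{for all }m\ge2.
\end{equation}
Indeed, $0<\ell_m\le C/m$, so the sequence $(\ell_m)$ is not periodic. For each $m\ge2$, there is therefore a least $k(m)\ge0$ with $\ell_{m+k(m)}\ne\ell_{1+k(m)}$, and $k(m)=0$ for $m>2C/\ell_1$. Lemma \ref{idler}, with $s=1$, replaces $\ell_j$ by
\[
\ell_{j+1}(\ell_j+\delta)/(\ell_{j+1}+\delta).
\]
This is strictly increasing in $\ell_{j+1}$, so each positive $k(m)$ falls by one. The bound $C$ is unchanged. So, for small $\delta$, we still have $a\ne b$, and each $k(m)$ that was zero remains zero. Finitely many such steps give \eqref{neutral}.

We will build sessions that send one large document periodically. Small documents will hold a cluster of such sessions together, and each new session will be captured by the cluster.

\subsection{The sessions and their fluid limit}
Fix an integer $T\ge4+3/\ell_1$. An \textit{itinerary} is a half-line $[u_0,\infty)$ of positions, with $u_0<0$. It is cut into intervals of the form $[u,u')$, each labelled $0$, $1$ or $2$. The part $[u_0,0)$ has finitely many intervals and is called the \textit{youth}. On $[0,\infty)$ the labels have period $T+1$. The interval $[0,1)$ is labelled $1$ and is called the \textit{payload}, and $[1,T+1)$ is labelled $0$.

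A session at a position $u\ge0$ is an \textit{adult}, and we read adult positions modulo $T+1$. A \textit{profile} is a smooth function $z=(z_1,z_2)$ of the adult position, which vanishes outside $[2,3]$ and satisfies $0\le z_r\le\epsilon$. We call $\epsilon\le1/2$ its \textit{amplitude}. We set $z=0$ during the youth.

Let $1/h$ be a positive integer. A session has phases $(u,y)$, where $u\in h\bZ$ is a position and $y\in\{0,1,2\}$. It starts at the first such position of its itinerary, with $y=0$. The phase $(u,0)$ has the label of $u$. For $r=1,2$, the phase $(u,r)$ has label $r$, and we call it a \textit{probe}. On the session's own clock, the transition rates are
\[
(u,0)\xrightarrow{\ 1/h\ }(u+h,0),\qquad (u,0)\xrightarrow{\ z_r(u)/h\ }(u,r),\qquad (u,r)\xrightarrow{\ 1/h\ }(u,0).
\]

Consider first a \textit{closed system} of $m$ such sessions, with no arrivals or killing. Freeze their positions $u=(u_1,\dots,u_m)$. Then $y=(y_1,\dots,y_m)$ is a finite Markov chain, whose generator we write as $G_u/h$. It can reach $y=0$ from every state. So it has a unique stationary law $\pi_u$, which for given labels is a smooth function of $z(u_1),\dots,z(u_m)$.

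Let $s_i(u,y)$ be the clock speed of session $i$ if $y_i=0$, and zero otherwise. Put $v_i(u)=\sum_y\pi_u(y)s_i(u,y)$. Then $v_{\min}\le v_i\le C$, where $v_{\min}>0$ depends only on $m$ and the policy. Also, $v$ differs by $O(\epsilon)$ from its value for $z=0$, uniformly over positions and profiles. The \textit{fluid model} is
\begin{equation}\label{fluid}
u(t)=u(0)+\int_0^tv(u(t'))\,dt'.
\end{equation}

\begin{lemma}\label{fl}
Fix the itineraries, the profile and a bounded time interval.\\
a) Equation \eqref{fluid} has a unique solution from each initial state.\\
b) Suppose a sequence of paths satisfies \eqref{fluid} up to errors that tend to zero uniformly, and that their initial states converge. Then the paths converge uniformly to the solution from the limiting state.\\
c) As $h\to0$, the greatest distance between the positions in the closed system and the solution of \eqref{fluid} tends to zero in probability, uniformly over initial states.
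\end{lemma}
\begin{proof}
a) Call a product of labelled intervals a cell. The function $v$ is Lipschitz on each cell. All coordinates increase at speeds in $[v_{\min},C]$. So a solution stays in its current cell for a positive time, and it changes cell finitely often. We can therefore solve uniquely, one cell at a time.

b) By the Arzel\`a--Ascoli theorem, every subsequence has a uniform limit point. Its coordinates have slopes in $[v_{\min},C]$, so it meets the boundaries of cells at finitely many times. By dominated convergence it solves \eqref{fluid}, and a) identifies it.

c) Let $\chi_i(u,\cdot)$ solve $G_u\chi_i=v_i(u)-s_i(u,\cdot)$ with $\pi_u(\chi_i)=0$. This function is bounded, and it is Lipschitz in $u$ on each cell. The drift of $u_i+h\chi_i(u,y)$ is $v_i(u)+O(h)$, apart from the contribution of steps that change cell. Each of those steps contributes $O(h)$, and their expected number is bounded. The martingale part has jumps $O(h)$ at rate $O(1/h)$, so its variance is $O(h)$. Thus the positions satisfy \eqref{fluid} with an error whose supremum tends to zero in probability, uniformly over initial states. Modulo the period, the initial positions form a compact set. Now apply b).
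\end{proof}

By symmetry and uniqueness, adults that coincide in the fluid model continue to coincide. The \textit{spread} of a set of adults is the length of the shortest arc of $\bR/(T+1)\bZ$ that contains them. Their \textit{lag} at a position is the time between the first and the last of them passing it, on a given lap.

\subsection{Holding a cluster together}
The next lemma concerns the fluid model. It shows that $a\ne b$ makes nearby sessions attract.

\begin{lemma}\label{glue}
For each $m^*$ there are $\kappa\in(0,1/(4C))$ and $\epsilon_0>0$ with the following property. For all $\epsilon\in(0,\epsilon_0]$ and $\gamma>0$, there is a profile of amplitude $\epsilon$ such that, if a closed system of $m\le m^*$ adults passes position $2$ with lag $D\le\kappa$, then it passes position $3$ in the same order with lag at most $e^{-\epsilon^2}D$. For all small enough $D$, the new lag is also at most $\gamma D$.
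\end{lemma}
\begin{proof}
We may take $m\ge2$. Thinking sessions have speed $1-O(\epsilon)$. So, for small $\epsilon$, all positions stay in $(1,4)$ during the passage, and nobody is in a payload.

\textit{The interaction.} Write $z^i=z(u_i)$ and $\beta=\lambda_2(e_2)$. The quantity $1/v_i$ is a smooth function of $z^1,\dots,z^m$. It equals $1$ if $z^i=0$. It equals $W(z^i):=1+z^i_1/\ell_1+z^i_2/\beta$ if all the other $z^j$ vanish. A session with $z^j=0$ has no effect on the rest. Hence, for one $2\times2$ matrix $H$,
\begin{equation}\label{expand}
1/v_i=W(z^i)+\sum_{j\ne i}(z^i)^{\mathsf T}Hz^j+O(\epsilon^3).
\end{equation}
To find $H_{12}$, take two sessions with $z^1=(x,0)$ and $z^2=(0,x')$. To leading order, the probability $p$ that both are probing is $\omega xx'$, where
\[
\omega=\frac{1/\ell_1+1/\beta}{a\ell_1+b\beta}>0.
\]
The first session starts and finishes probes at equal rates, so $xv_1=\ell_1(1-v_1-p)+a\ell_1p$. Thus $1/v_1=1+x/\ell_1+(1-a)p/v_1$, and $H_{12}=(1-a)\omega$. In the same way, $H_{21}=(1-b)\omega$. So $H$ is not symmetric.

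Take a smooth $\zeta:\bR\to[0,1]^2$ supported in $[0,1]$, and define
\[
F(x)=\int\zeta(u)^{\mathsf T}H\zeta(u+x)\,du.
\]
Then $F'(0)=(H_{12}-H_{21})\int\zeta_1\zeta_2'$. Let $\zeta$ trace a loop that encloses positive area, oriented so that $F'(0)<0$. Fix $c>0$ and $\kappa_0\in(0,1/2]$ with $F'\le-c$ on $[-\kappa_0,\kappa_0]$.

\textit{One block.} Suppose the sessions think along a line that carries the probe intensities $\epsilon\zeta(u)$. Let session $i$ pass $0$ at time $t_i\in[0,\kappa_0]$ and pass $1$ at time $t_i'$. The differential equation is smooth and speeds are positive, so $t'_i$ is smooth in $(t_1,\dots,t_m,\epsilon)$. When session $i$ is at $u$, session $j$ is at $u+t_i-t_j+O(\epsilon)$. Integrating \eqref{expand} over $u$, we obtain
\[
t_i'=t_i+\int_0^1W(\epsilon\zeta(u))\,du+\epsilon^2\Big(\sum_{j=1}^mF(t_i-t_j)-F(0)\Big)+\epsilon^3R_i,
\]
where $R_i$ is smooth, by Taylor's theorem. By symmetry, $R_i=R_k$ when $t_i=t_k$. So $R_i-R_k=O(|t_i-t_k|)$. For small $\epsilon$ and $t_i\ge t_k$, it follows that
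\begin{equation}\label{block}
0\le t_i'-t_k'\le(1-c\epsilon^2)(t_i-t_k).
\end{equation}
Rescaling space and time, a block of length $p$ contracts every lag of at most $\kappa_0p$ by the same factor.

\textit{Many blocks.} Put $p_j=4^{-j}$. Our profile consists of rescaled copies of $\epsilon\zeta$ on the intervals $[3-3p_j,3-2p_j]$, for $j=1,\dots,Q$. Block $j$ has a free interval of length $p_j$ on each side. Let $D_j$ be the lag at its start. If $D_j\le\kappa_0p_j$, then no session is in another block while block $j$ is being crossed, and \eqref{block} applies.

Suppose that $j$ is the first index with $D_j>\kappa_0p_j$. The blocks from $j$ onwards have total length at most $2p_j$. By \eqref{expand}, the times that different sessions take to go from block $j$ to position $3$ differ by at most $A\epsilon^2p_j$. Here $A$ depends only on $m^*$ and the policy. So the final lag is at most $(1+A\epsilon^2/\kappa_0)D_j$.

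Choose $j_0$ with $cj_0\ge1+A/\kappa_0$, and so that $\kappa:=\kappa_0p_{j_0}<1/(4C)$. Choose $Q\ge j_0$ with $(1-c\epsilon^2)^Q\le\gamma$. If $D\le\kappa$, then the first $j_0$ blocks all contract, and the final lag is at most
\[
(1-c\epsilon^2)^{j_0}(1+A\epsilon^2/\kappa_0)D\le e^{-\epsilon^2}D.
\]
If $D\le\kappa_0p_Q$, then every block contracts, and the final lag is at most $\gamma D$.
\end{proof}

\subsection{Capturing a new session}
\begin{lemma}\label{capture}
Let $m^*$ and $J$ be positive integers. There are $J^2$ youths, and a profile whose amplitude may be taken as small as we wish, with the following property. For every small enough $\Delta>0$ there is a time $\Theta$ such that, at all times after $\Theta$ in the fluid model, every session has completed a payload and the spread is at most $\Delta/2$. This holds whenever the initial state consists of\\
a) at most $m^*$ adults with spread at most $\Delta$; or\\
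b) fewer than $m^*$ adults with spread at most $\Delta$, and one newcomer at the start of its youth, with the exception of at most $J$ of the youths.\\
The exceptional youths may depend on the initial state of the adults.
\end{lemma}
\begin{proof}
\textit{Step 1: tight clusters converge.} Suppose $m\le m^*$ adults enter the payload with lag less than $1/C$. Then all enter before any leaves. Let $g$ be the time between the $k$th and $(k+1)$th entries. These two sessions are a distance $g\ell_k$ apart while both are in the payload. So the time between their exits is
\begin{equation}\label{gap}
g\,\ell_k/\ell_{m-k},
\end{equation}
provided the exit lag is less than $1$, so that no probes interfere. We use the profiles of Lemma \ref{glue} with $\gamma=\frac12\min_{j,k\le m^*}\ell_j/\ell_k$. Then there is a $D_0>0$, depending on the profile, such that a lag below $D_0$ at position $2$ is at least halved on each lap.

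Let $U$ be the open set of states in which all sessions are adults, lie in $(1,2)$, and have spread below $D_0$. Laps take bounded time, and coincident adults stay coincident. So Lemma \ref{fl}b) shows that the spread tends to zero uniformly from $U$. Call a state \textit{attracted} if its trajectory enters $U$. The attracted states form an open set, and the spread tends to zero uniformly on its compact subsets. States with spread zero are attracted. This proves a).

\textit{Step 2: ready states.} Consider $m$ coincident adults, where $1\le m<m^*$, and one further adult. We view these as two bodies. When alone in the payload, they have the \textit{solo rates} $\ell_m$ and $\ell_1$. If $m\ge2$, then by \eqref{neutral} one body is \textit{fast} and the other is \textit{slow}.

Call the state \textit{ready} if both bodies lie in $(1,2)$, less than $\kappa$ apart, and, when $m\ge2$, the fast body is strictly behind. The profile multiplies their lag by at most $e^{-\epsilon^2}$ and preserves their order. By \eqref{gap}, the payload multiplies the lag by the solo rate of the leader divided by that of the follower. This ratio is at most $1$. So ready states are attracted, for every $\epsilon\le\epsilon_0$.

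In Steps 3 and 4 we take $z=0$. We show that, from $m$ coincident adults and a newcomer, all but $J$ youths lead to a ready state.

\textit{Step 3: the youths, and the case $m=1$.} Put $d=1/\ell_1$ and $P=d+T$. Describe the adult by $x\in\bR/P\bZ$, the time that it would need to reach its position from the start of the payload if it were alone. Suppose the newcomer starts a route $2$ document of size $d\lambda_2(e_2)$ when the adult is at $x$. The two then transfer together for a time
\[
\tau(x)=\begin{cases}
\min\{d/a,\ (d+x)/b\},&-d\le x\le0,\\
\min\{(d-x)/a,\ d/b\},&0\le x\le d,\\
0,&\text{elsewhere on the circle}.
\end{cases}
\]
The adult is delayed by $(1-a)\tau(x)$, and the newcomer by $(1-b)\tau(x)$. Put $\tau_0=\tau(0)/2$. A \textit{round} consists of this document followed by a think time $T-(a-b)\tau_0$, which is positive. One round replaces $x$ by
\[
f(x)=x+(a-b)(\tau(x)-\tau_0)\pmod P.
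\]
The slopes of $f$ are $a/b$, $1$ and $b/a$, so $f$ is an increasing homeomorphism of the circle. The function $\tau-\tau_0$ has exactly two zeros, and it changes sign at both. So $f$ has an attracting fixed point $x^+$ and a repelling fixed point $x^-$. Its iterates converge to $x^+$ uniformly outside any neighbourhood of $x^-$. Choose $Y$ so that $f^Y(x)$ is within $\kappa/4$ of $x^+$ whenever $x$ is at least $P/(2J)$ from $x^-$.

Let $w\in(0,P]$ satisfy $w\equiv-x^+$. For $1\le i,j\le J$, youth $(i,j)$ consists of a think time $iP/J$, then $Y$ rounds, and then a think time $w+j\kappa/(4J)$. For all but at most one value of $i$, the first round starts at least $P/(2J)$ from $x^-$. In that case, the newcomer becomes an adult when $|x|\le\kappa/2$. The two sessions leave the payload with lag $|x|$, and they reach a ready state.

\textit{Step 4: the case $m\ge2$.} Fix $i$. During its last think time, the newcomer does not affect the cluster. The visits of the cluster to position $0$ are more than $T$ apart. So, for at most one $j$, the two bodies coincide when the newcomer becomes an adult. For any other $j$, they never coincide. Indeed, just before a first coincidence they would lie in the same labelled interval, and they would have equal speeds there.

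Let $\ell_-<\ell_+$ be the two solo rates, and put $P_+=T+1/\ell_+$. Note that $1/\ell_+\le T$. When the slow body finishes a payload, let $g\in(0,P_+)$ be the time that the fast body would need, alone, to next finish a payload. Let $g'$ be the next such value.

Suppose $g>T$. The fast body is in its payload when the slow body starts. When the fast body finishes, the slow body has work $(P_+-g)\ell_+$ left. If it completes this work before the fast body returns, then $P_+-g'=(P_+-g)\ell_+/\ell_-$. Otherwise, $g'<1/\ell_+\le T$. So eventually $g\le T$.

Suppose $g\le T$. The fast body then starts a payload a time $g$ after the slow body does. Hence
\[
g'=\begin{cases}g-(1/\ell_--1/\ell_+),& g\ge1/\ell_-,\\ g\,\ell_-/\ell_+,& g<1/\ell_-.\end{cases}
\]
So $g$ decreases to zero through positive values, and a ready state is reached.

\textit{Step 5: restoring the profile.} Fix a common initial position of the $m$ adults, and a youth that leads to a ready state when $z=0$. The $m$ adults stay coincident under any profile, and being ready is an open condition on the two bodies. A profile of amplitude $\epsilon$ changes $v$ by $O(\epsilon)$. So, by Lemma \ref{fl}b) applied with $z=0$, a ready state is still reached from all nearby initial positions, under all profiles of small enough amplitude.

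The circle is compact, and there are finitely many values of $m$. So every small enough $\epsilon$ works for all initial positions, with at most $J$ exceptional youths for each. Fix such an $\epsilon\le\epsilon_0$, and take the profile of Step 1. By Step 2, these initial states are attracted, so each has a compact neighbourhood of attracted states. A second finite covering of the circle proves b) for small $\Delta$. The case of no adults is trivial.
\end{proof}

\subsection{Congestion in equilibrium}
\begin{proof}[Proof of Proposition \ref{two}]
We continue to suppose that $a\ne b$ and that \eqref{neutral} holds. Take $\bar\rho$ and $\psi$ from Definition \ref{robust}. Put
\[
\nu=\bar\rho/3,\qquad q=\frac{\nu}{\nu+12C^2},
\]
and fix $K$ with $\psi(K)<q/16$. Write $M=\nu T$. Choose the integer $T\ge4+3/\ell_1$ so large that $M/(2C)\ge K$, and that a Poisson variable of mean $0.6M/C$ is at least $M/(2C)$ with probability at least $0.9$.

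Sessions arrive at rate $M/L$. Each picks one of the youths uniformly at random, and it is killed at rate $1/L$ on its own clock. Since adult positions are read modulo $T+1$, there are finitely many phases. We will choose the youths and the profile first, then $L$, and then $h$. Let $S(t)$ be the number of sessions present.

\textit{The load is small.} A session completes a lap with probability at most $(1+h/L)^{-T/h}\le(1+T/L)^{-1}$. So it starts at most $1+L/T$ laps on average. Each lap brings mean work at most $1+2\epsilon\le2$. The youth brings mean work at most some $V$, independent of $L$ and $h$. So the total load is at most
\[
\frac ML\Big(V+2+\frac{2L}T\Big)=2\nu+\frac{M(V+2)}L,
\]
which is at most $\bar\rho$ for large $L$. The model is then stable, with tail bound $\psi$.

\textit{The stationary model empties.} A session has mean clock time $L$, so $\rho_0\le M$. Put $S_0=K+16M$. By \eqref{little}, $\bP(S>S_0)\le\psi(K)+1/16\le1/8$. Let $\lambda_{\min}$ be the least clock speed when at most $S_0$ sessions are present. From any state with $S\le S_0$, the system is empty a time $L$ later with probability at least
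\[
p_0=e^{-M}(1-e^{-\lambda_{\min}})^{S_0}.
\]
Fix an integer $k_0\ge10$ with $(1-p_0)^{k_0/2}\le1/4$. By Markov's inequality, with probability at least $3/4$ we have $S\le S_0$ at half or more of the times $0,L,\dots,(k_0-1)L$. By the Markov property, the stationary model therefore visits the empty state during $[0,k_0L]$ with probability at least $1/2$. Note that $k_0$ does not depend on the youths, the profile, $L$ or $h$.

\textit{From the empty state, one cluster forms.} Choose $m^*$ so that more than $m^*$ sessions arrive in $[0,k_0L]$ with probability at most $0.04$. This choice does not depend on $L$. Apply Lemma \ref{capture} with $J=100m^*$. Take the amplitude so small that thinking sessions have $v_i\ge1/2$. Take $\Delta\le\min\{1/4,v_{\min}\}$ small enough for the lemma, where $v_{\min}$ is valid for up to $m^*$ sessions. This fixes $\Theta$.

Start from the empty state, and call each arrival or departure an event. After an event, the model follows a closed system until the next event. Suppose that, just before the event, all sessions are adults with spread at most $\Delta$. We declare a failure if the event is the $(m^*+1)$th arrival, or if any of the following occurs.
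\begin{itemize}
\item The event is an arrival with an exceptional youth. This has probability at most $1/J$.
\item The next event occurs within time $\Theta$. This has probability at most $\Theta(M+Cm^*)/L$, which is at most $1/J$ for large $L$.
\item Within time $k_0L$, some position in the closed system differs from its fluid position by more than $\Delta/4$. By Lemma \ref{fl}, this has probability at most $1/J$ for small $h$.
\end{itemize}
If there is no failure, then our supposition holds again just before the next event. With at most $m^*$ arrivals, there are at most $2m^*$ events. So the probability of any failure in $[0,k_0L]$ is at most $0.04+6m^*/J=0.1$.

\textit{The cluster causes congestion.} Suppose there is no failure. Consider an interval between events in which $S=m\ge M/(2C)$, and discard its first $\Theta$ units of time. Follow one session in the fluid model. While it is in $[\Delta,1-\Delta]$, all fluid positions and all actual positions lie in the payload. So $|N|=m\ge K$. This stretch lasts
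\[
(1-2\Delta)/\ell_m\ge m/(2C)\ge\nu T/(4C^2).
\]
The rest of the lap lasts at most $2T+2\Delta/v_{\min}\le3T$. So, after discarding at most a further $3T$ units of time, we have $|N|\ge K$ for at least a fraction $q$ of the interval. Hence, when there is no failure,
\[
\int_0^{k_0L}1_{\{|N(t)|\ge K\}}\,dt\ \ge\ q\int_0^{k_0L}1_{\{S(t)\ge M/(2C)\}}\,dt-2m^*(\Theta+3T).
\]
Clock speeds are at most $C$. So, for $t\ge L$, the variable $S(t)$ dominates a Poisson variable of mean $(1-e^{-C})M/C\ge0.6M/C$. The integral on the right therefore has mean at least $0.81k_0L$. Allowing for failure, the left side has mean at least
\[
0.71qk_0L-2m^*(\Theta+3T)\ge qk_0L/2,
\]
provided $L$ is large.

Finally, run the stationary model over $[0,2k_0L]$, and apply the strong Markov property at its first visit to the empty state. This gives $2k_0L\,\bP(|N|\ge K)\ge qk_0L/4$. So $\psi(K)\ge q/8$, which contradicts the choice of $K$.
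\end{proof}

\section{The main result}\label{sec6}
We return to single-route traffic.

\begin{theorem}\label{main}
Let $\Lambda$ be a bounded, non-starving allocation policy, and let $\rho\in(0,\infty)^\mR$. Then $\Lambda$ is robust at $\rho$ for single-route session traffic if and only if $\Lambda$ is insensitive and $B(\rho)<\infty$.

In particular, suppose $\Lambda$ is not insensitive. Then either some single-route session traffic with load $\rho$ gives an unstable model, or there is a $c>0$ such that, for every $K$, some such traffic has $\bP(|N|\ge K)\ge c$ in equilibrium.
\end{theorem}
\begin{proof}
By Proposition \ref{known}a), we only need to show that a robust policy is insensitive. By Lemma \ref{shift}a), it is robust in light traffic. Suppose it has an unbalanced square at some state $n$, on routes that we call $1$ and $2$. We will prove the following claim.

\medskip
\noindent\textit{Claim. There is an $n'\in\{n+e_1,n+e_2\}$ whose square on routes $1,2$ is also unbalanced, and for which $\lambda_r(n'+e_r)=\lambda_r(n+e_r)$ for $r=1,2$.}
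\medskip

Repeating the claim gives a sequence of states along which $n_1+n_2\to\infty$, while $\lambda_1(n+e_1)$ and $\lambda_2(n+e_2)$ are positive constants. This contradicts $\lambda_r(n+e_r)\le C/(n_r+1)$. So the claim proves the theorem.

By Lemma \ref{shift}b), we may take $n=0$, and we may delete all other routes. Since $a\ne b$, we may also assume $a\ne1$, after exchanging the two routes if necessary. Write
\[
\sigma_{kj}=1/\lambda_1(ke_1+je_2),\qquad \beta_k=\lambda_2(ke_1+e_2).
\]
Then $p:=\sigma_{11}/\sigma_{10}=1/a\ne1$ and $b=\beta_1/\beta_0$. The square being unbalanced means that $\beta_0\ne\beta_1p$.

Add a virtual route $1'$ with parameter $\theta$. Then add a permanent on-off session on route $2$ with parameter $\delta$, and delete route $2$. By Lemmas \ref{virt} and \ref{idler}, the resulting policy is robust in light traffic. Its two routes, $1$ and $1'$, form one group. So, by Proposition \ref{two}, its square at $0$ is balanced for all $\theta,\delta>0$. We now work out what this says.

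Consider the policy \eqref{virtual}, before the on-off session is added. Let $j\in\{0,1\}$ be the number of route $2$ documents. The table gives the rate $s_j$ of the document in question, and the rate $g$ of the route $2$ document when it is present.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|c|c|c}
\text{document} & s_j & g & gs_0/s_1\\ \hline
\text{on $1$, with none on $1'$} & 1/\sigma_{1j} & \beta_1 & \beta_1p\\
\text{on $1'$, with none on $1$} & 1/(\theta+\sigma_{1j}) & \gamma_0 & \gamma_0w\\
\text{on $1'$, with one on $1$} & 1/(\theta+\sigma_{2j}) & \gamma_1 & \xi\\
\text{on $1$, with one on $1'$} & (\theta+\sigma_{1j})/\big(\sigma_{1j}(\theta+\sigma_{2j})\big) & \gamma_1 & \xi p/w
\end{array}
\]
Here
\[
\gamma_k=\frac{\theta\beta_k+\sigma_{k+1,1}\beta_{k+1}}{\theta+\sigma_{k+1,1}},\qquad
w=\frac{\theta+\sigma_{11}}{\theta+\sigma_{10}},\qquad
\xi=\frac{\theta\beta_1+\sigma_{21}\beta_2}{\theta+\sigma_{20}}.
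\]
By \eqref{onoff}, the on-off session turns each row into the rate $s_1(\delta+gs_0/s_1)/(\delta+g)$. Balance says that the product of the rates in rows two and four equals the product of those in rows one and three. Comparing zeros and poles in $\delta$, we get
\begin{equation}\label{cubic}
(\delta+\gamma_0w)(\delta+\xi p/w)(\delta+\beta_1)=(\delta+\beta_1p)(\delta+\xi)(\delta+\gamma_0).
\end{equation}

Since $p\ne1$, we have $w\ne1$, and so $\gamma_0w\ne\gamma_0$. Also,
\[
\gamma_0w=\frac{\theta\beta_0+\sigma_{10}\beta_1p}{\theta+\sigma_{10}}\ne\beta_1p,
\]
because $\beta_0\ne\beta_1p$. So \eqref{cubic} forces $\gamma_0w=\xi$. Cancel this factor. As $\beta_1\ne\beta_1p$, we must have $\beta_1=\gamma_0$, which means that $\beta_1=\beta_0$. The equation $\xi=\gamma_0w$ now reads
\[
\frac{\theta\beta_1+\sigma_{21}\beta_2}{\theta+\sigma_{20}}=\beta_1\frac{\theta+\sigma_{11}}{\theta+\sigma_{10}}\qquad\text{for all }\theta>0.
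\]
The right side is not constant. Comparing its pole and zero with those of the left side gives $\sigma_{20}=\sigma_{10}$ and $\sigma_{21}\beta_2=\sigma_{11}\beta_1$.

Take $n'=e_1$. The identities $\sigma_{20}=\sigma_{10}$ and $\beta_1=\beta_0$ are the two equalities in the claim. The factors $a',b'$ of the square at $e_1$ satisfy
\[
\frac{b'}{a'}=\frac{\sigma_{21}\beta_2}{\sigma_{20}\beta_1}=\frac{\sigma_{11}}{\sigma_{10}}=p\ne1.
\]
So that square is unbalanced, and the claim is proved.
\end{proof}

Insensitivity can thus be deduced from a performance requirement, and it need not be assumed.

\begin{corollary}\label{cor}
Let $\Lambda$ be a non-starving policy with values in a schedulable region $\mC$.\\
a) $\Lambda$ is robust at every $\rho\in\mC^\circ$ if and only if it is insensitive and stable at every such load. If it also has a limit, then this limit is $\Lambda^{PF}$ on $(0,\infty)^\mR$.\\
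b) If $\Lambda$ is saturating and is robust at one load $\rho\in(0,\infty)^\mR$, then $\Lambda$ is balanced fairness.
\end{corollary}
\begin{proof}
Part a) combines Theorem \ref{main} with Proposition \ref{known}. In part b), the policy is insensitive and saturating.
\end{proof}

On a single link, balanced fairness is processor sharing. So discriminatory processor sharing with unequal positive weights is robust at no positive load, however close the weights are. For an example with two links, take
\begin{equation}\label{example}
\mC=\{\Lambda\in\bR_+^2:\ \Lambda_1\le1,\ \Lambda_1+\Lambda_2\le2\}.
\end{equation}
Under both proportional and max-min fairness, a lone document has rate $1$ on route $1$ and rate $2$ on route $2$. With one document on each route, both have rate $1$. Thus $a=1$ and $b=1/2$, and neither policy is robust at any positive load.

\section{A counter example}\label{sec7}
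Our sessions spend nearly all their clock time thinking. Would Theorem \ref{main} still hold if there were no think times, as in the model of \cite{Wa11}? It would not.

\begin{proposition}\label{counter}
Consider proportional fairness on a schedulable region $\mC$. Choose $c>0$ with $ce_r\in\mC$ for all $r$, and suppose that $|\rho|<c$.\\
a) Every session traffic with load $\rho$ gives a stable model.\\
b) If the traffic has no thinking phases, then $\bP(|N|\ge K)\le(|\rho|/c)^K$ in equilibrium.
\end{proposition}
\begin{proof}
The optimality condition for proportional fairness is $\sum_{s:n_s>0}\Lambda_s/\lambda_s(n)\le|n|$ for all $\Lambda\in\mC$. Taking $\Lambda=ce_r$ gives $\lambda_r(n)\ge c/|n|$. In particular, the total service rate is at least $c$ when $n\ne0$.

a) Choose $\theta>0$ with $|\rho|+\theta\rho_0<c$. Consider the expected remaining work of the sessions present, plus $\theta$ times their expected remaining think time. The drift of this function is
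\[
|\rho|+\theta\rho_0-\sum_r\Lambda^{PF}_r(n)-\theta\cdot(\text{number of thinking sessions}).
\]
It is below a negative constant outside a finite set of states. So Foster's criterion applies.

b) Compare with the processor sharing policy $\lambda_r(n)=c/|n|$. Start both systems empty and feed them the same sessions. By induction over arrivals and departures, each session has received at least as much work under proportional fairness. Indeed, while this holds, no more sessions are present under proportional fairness, so each of them is served at least as fast. By Proposition \ref{known}a), the stationary number of documents under processor sharing is geometric with ratio $|\rho|/c$.
\end{proof}

Take the network \eqref{example} under proportional fairness, with a positive load satisfying $|\rho|<1$. Without think times, the number of documents has a geometric tail bound that depends only on the load, although the policy is not insensitive. With think times, the network is still always stable. But by Theorem \ref{main}, at this same load, the mean number of documents can be made as large as we please.

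\end{document}
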